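\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\newcommand{\q}{\bm{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Cd}{\mathcal{C}_d}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{Containing Network Contagion at Polynomial Protection Costs: Polylogarithmic Approximation in Polynomial Time via First-Passage Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Containing Network Contagion via First-Passage Percolation}
\institute{}
\maketitle

\begin{abstract}
Deciding how much to invest in each node of a network exposed to contagion is a non-convex problem when an investment buys only a probability of immunity. Published guarantees concern all-or-nothing protection, special topologies or vanishing budgets.
We introduce a convex relaxation based on first-passage percolation and round it in randomized polynomial time on every undirected network. Nodes are immunized independently, at costs that grow at most polynomially in the hazard rate. The rounding multiplies the cost by a polylogarithmic factor, with a large exponent. It multiplies every pairwise contagion probability by at most $1+o(1)$, up to an inverse-polynomial additive error, which is also present in the guarantees below.

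For the Stackelberg game of Botteghi, Centonze, Pastorello and Tantari with nonnegative values, we find a sharp threshold in the attacker's normalized targeting cost $\nu$. For fixed $\nu>1$, a polylogarithmic multiple of the budget suffices to come within a constant factor of the optimal risk, whatever the two players' values. For fixed $\nu\in(0,1)$, every polylogarithmic factor is NP-hard, even with $n^{1-\varepsilon}$ times the budget. If the players' values agree within a factor $\kappa$, the algorithm attains the risk factor $(2+o(1))\kappa$ for every $\nu$. For $\nu=0$ it attains $(1+o(1))\kappa$, and any smaller constant is NP-hard.
\end{abstract}

\section{Introduction}

A security investment rarely makes a machine invulnerable. It lowers the probability of a breach, and each further reduction tends to cost more than the previous one. In a network, the investment also benefits other machines, since a node that resists an attack does not pass it on. The benefit depends on what has been spent along all the alternative routes of contagion.

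Acemoglu, Malekian and Ozdaglar \cite{AMO} describe this situation by site percolation: node $v$ is immune with a probability $q_v$ bought at a convex cost. Botteghi, Centonze, Pastorello and Tantari \cite{BCPT} study a central defender and a strategic attacker who value the nodes differently. They express the equilibrium investment through the effects of removing one or two nodes. Their formula is asymptotically exact when the network is fixed, targeting is costly enough, and the budget tends to zero. For other budgets they turn to numerical search and to a surrogate risk that counts paths.

This leaves open how to compute a provably good investment for an arbitrary network and budget. Graph partitioning does not settle the question. With quadratic costs, a thin layer of protection over many nodes can be polynomially cheaper than any equally effective set of immune nodes.

In this work we show that the problem is convex up to a polylogarithmic factor in the cost. We allow the defender to buy random \emph{delays} in place of random immunity, and we give partial credit for a delay shorter than one time unit. The cost becomes linear and each pairwise risk becomes convex. Our main theorem converts any system of delays back into independent immunity probabilities in polynomial time. It preserves the risk of all pairs of nodes at once, and it allows node-dependent costs of any fixed polynomial degree.

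The contributions are arranged as follows. Section \ref{sec:model} sets up the model. Section \ref{sec:relax} defines the relaxation and states the rounding theorem. Section \ref{sec:alg} derives an algorithm that exceeds the budget by a polylogarithmic factor and nearly minimizes any convex, monotone, Lipschitz and efficiently computable measure of risk. It then applies the algorithm to the game of \cite{BCPT} when targeting is costly or the players' values are comparable. Section \ref{sec:hard} shows that some such restriction is necessary, and identifies the targeting cost at which the game becomes hard to approximate. The two longer proofs are in Appendices A and B.

\subsection{Background and related literature}

Aspnes, Chang and Yampolskiy \cite{ACY} gave a polylogarithmic approximation for all-or-nothing immunization against a uniformly random seed. Chen, David and Kempe \cite{CDK} and Kumar et al.\ \cite{KRSS} obtained the factor $O(\log n)$, the latter with heterogeneous costs and seed distributions. These factors are much better than ours, but Example \ref{ex:path} shows that their benchmark can be polynomially weaker. For continuous investments, \cite{AMO} and \cite{BCPT} give structural and asymptotic descriptions. Preciado et al.\ \cite{PZEJP} use convex optimization to control a spectral bound for a different epidemic model.

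The closest relaxation we know is the sample-average linear program studied by Babay et al.\ \cite{BDSTV}. They delete edges or nodes from a network whose transmission probabilities are given, and for edge deletion on general graphs they obtain factors $O(n^{2/3})$ in both budget and risk. In our problem the probabilities are the decision variables. Our rounding relies on being able to raise them, so it does not apply to their problem.

The proof uses ball growing \cite{Awe,GVY} and the sprinkling method of percolation theory \cite{GM}. The hierarchy in Lemma \ref{lem:hub} is in the spirit of those that Duan and Pettie \cite{DP} and Duan, Gu and Ren \cite{DGR} built for graphs with vertex failures. The hardness proof starts from label cover \cite{DS} and uses the standard random decoding of a set of labels.

\section{Model}\label{sec:model}

\subsection{Contagion on Networks}

Let $\mathcal G$ be an undirected network on a set $V$ of $n$ nodes. Given a \emph{defense} $\q\in[0,1]^V$, each node $v$ is independently immune with probability $q_v$, and susceptible otherwise. A path is \emph{blocked} if it contains an immune node, its ends included. Define the contagion matrix
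\[
K_{uv}(\q)=\Pp(\text{some path from $u$ to $v$ is not blocked}),
\]
so that $K_{vv}=1-q_v$. If the seed of the attack has distribution $\bm\phi$, node $v$ is infected with probability $(K\bm\phi)_v$.

Logarithms are natural unless a base is shown. The \emph{hazard rate}, or simply \emph{rate}, of $v$ is $r_v=-\log(1-q_v)\in[0,\infty]$.

\begin{definition}[Costs of degree $k$]
Let $k\ge1$ be an integer. A cost $\Cd(\q)=\sum_v c_v(r_v)$ has degree $k$ if each $c_v$ is nondecreasing, finite on $[0,\infty)$, and satisfies
\[
c_v(0)=0,\qquad c_v(\lambda r)\le\lambda^k c_v(r)\quad(\lambda\ge1,\ 0\le r<\infty).
\]
\end{definition}

The quadratic cost $\frac12\sum_v q_v^2$ of \cite{BCPT} has degree $2$, because $1-e^{-\lambda r}\le\lambda(1-e^{-r})$. More generally, any nonnegative weighted sum of the $q_v^p$ with $0<p\le k$ has degree $k$. The cost $\sum_v(-q_v-\log(1-q_v))$, under which perfect immunity is unaffordable, has degree $2$.

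\subsection{Security Game Framework}

The attacker and the defender have nonzero value profiles $\bm\eta$ and $\bm z$, which we assume to be nonnegative. As in \cite{BCPT}, the attacker's utility and the defender's loss are
\[
\mathcal U_a=\bm\eta^{T}K(\q)\bm\phi-\frac\theta2\|\bm\phi\|_2^2,\qquad
\mathcal L_d=\bm z^{T}K(\q)\bm\phi+\alpha\,\Cd(\q),
\]
with $\theta\ge0$ and $\alpha>0$. Two parameters will matter. The \emph{normalized targeting cost} is
\[
\nu=\frac{\theta}{n\|\bm\eta\|_1}.
\]
The \emph{misalignment} $\kappa\in[1,\infty]$ is the least number such that $\tau\bm\eta\le\bm z\le\kappa\tau\bm\eta$ for some $\tau>0$. It is infinite if the two supports differ.

\subsection{Stackelberg Equilibrium}

The attacker observes $\q$ and plays a best response $\bm\phi^*(\q)$. This response is unique if $\theta>0$, and ties are broken in the defender's favor if $\theta=0$. The defender's risk and the efficient frontier are
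\[
\R(\q)=\bm z^TK(\q)\bm\phi^*(\q),\qquad \R^*(B)=\inf\{\R(\q):\Cd(\q)\le B\}.
\]
In a strong Stackelberg equilibrium (SSE), the defender minimizes $\R(\q)+\alpha\Cd(\q)$. We write $\mathcal L^*$ for the minimum.

\begin{example}\label{ex:path}
Take a path on $n$ nodes, quadratic costs, $z_v=1/n$ and a uniformly random seed. The defense $q_v=(2n)^{-1/2}$ costs $1/4$ and has risk $O(n^{-1/2})$. An all-or-nothing defense with $j$ immune nodes has risk at least $(1-j/n)^2/(j+1)$. It must therefore spend $\Omega(\sqrt n)$ to do as well.
\end{example}

\section{Results}

Throughout, $k$ is fixed, and $N\ge n$ is an accuracy parameter larger than a constant depending on $k$. Polynomial time means polynomial in $N$ and the input length. Evaluating a cost function or drawing a standard random variable counts as one operation. Constants in $O(\cdot)$ depend only on $k$, except in Appendix B.

\subsection{First-passage relaxation and rounding}\label{sec:relax}

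\begin{definition}[Fractional defense]
A fractional defense $x$ assigns to each node a nonincreasing step function $x_v:[0,\infty)\to[0,1]$ of bounded support. Let $\Pi_v$, $v\in V$, be independent Poisson processes of unit intensity on $[0,\infty)$. Each $t\in\Pi_v$ with $x_v(t)>0$ is a \emph{jump} of size $x_v(t)$ at $v$. The \emph{length} $\ell_v$ is the sum of the jumps at $v$. The length of a path is the sum over its nodes, ends included, and $d(u,v)$ is the least length of a path from $u$ to $v$, or $\infty$ if there is none.
\end{definition}

Let $w_v(h)$ be the measure of $\{t:x_v(t)>h\}$, that is, the rate of jumps larger than $h$. The relaxed contagion matrix and the relaxed cost, or \emph{volume}, are
\begin{equation}\label{eq:relax}
\widetilde K_{uv}(x)=\E\,(1-d(u,v))_+,\qquad
\vol_x(Z)=\sum_{v\in Z}\int_0^1c_v(w_v(h))\,dh .
\end{equation}
If $x_v$ is the indicator of $[0,r_v)$ for every $v$, then $\widetilde K(x)=K(\q)$ and $\vol_x(V)=\Cd(\q)$. For fixed Poisson points, $d(u,v)$ is a minimum of linear functions of $x$. Hence every entry of $\widetilde K$ is convex in $x$.

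\begin{theorem}[Rounding]\label{thm:round}
There is a constant $a_k$ with the following property. Let the cost have degree $k$, and let $x$ be a fractional defense whose functions have at most $N$ steps and are supported in $[0,6\log N]$. In randomized polynomial time one can compute a defense $\q$ that, with probability at least $1-N^{-2}$, satisfies
\[
\Cd(\q)\le(\log N)^{a_k}\vol_x(V)
\]
and
\[
\Big(1-\frac1{\log N}\Big)K_{uv}(\q)\le\widetilde K_{uv}(x)+N^{-2}\qquad\text{for all }u,v\in V.
\]
\end{theorem}

The proof is in Appendix A. We have not optimized the exponent, and the proof gives $a_2<240$.

The difficulty is that a cut which suits one realization of the lengths need not suit another. We therefore work with expected distances capped at a scale $\Delta$, and descend through the scales. At each scale we buy the large jumps at an amplified rate and pass a thin slab of the network to the next scale. There are nearly $\log N$ scales, so even a constant loss at each would be too much.

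The loss comes from rare events in which a few large jumps force a long detour. An auxiliary family of cuts ensures that, between nodes which remain connected, such a detour requires $k+1$ unlikely events. Building these cuts with rates multiplied by $\lambda$ costs a factor $\lambda^k$, while it reduces the probability of a detour by about $\lambda^{k+1}$. The spare factor $\lambda$ pays for all the other losses. For quadratic costs the construction examines the removal of at most two nodes at a time, as the protection metrics of \cite{BCPT} do.

\subsection{Near-optimal investments at every budget}\label{sec:alg}

Call a real function $\F$ of $n\times n$ matrices \emph{admissible} if it is convex, nondecreasing in each entry, $1$-Lipschitz in the maximum norm, and computable in polynomial time.

\begin{theorem}[Approximate efficient frontier]\label{thm:alg}
Let the cost have degree $k$, let $\F$ be admissible, and let $B\ge0$. In randomized polynomial time one can compute a defense $\q$ that, with probability at least $1-1/N$, satisfies $\Cd(\q)\le2^k(\log N)^{a_k}B$ and
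\[
\F\Big(\Big(1-\frac1{\log N}\Big)K(\q)\Big)\le\inf_{\Cd(\q')\le B}\F(K(\q'))+\frac1N .
\]
\end{theorem}

\begin{proof}
Put $t_0=0$ and $t_j=2^{j-1}N^{-3}$ for $1\le j\le m$, where $3\log N\le t_m<6\log N$. Consider the fractional defenses that equal $x_{vj}$ on $[t_{j-1},t_j)$ and vanish from $t_m$ on, with $1\ge x_{v1}\ge\dots\ge x_{vm}\ge0$. Their volume is linear:
\[
\vol_x(V)=\sum_{v,j}x_{vj}\big(c_v(t_j)-c_v(t_{j-1})\big).
\]
Let $\mathcal P$ be the polytope of those with volume at most $2^kB$.

Take $\q'$ of cost at most $B$, with rates $r'_v$. Replace $r'_v$ by $0$ if $r'_v<t_1$, and otherwise by the least grid point that is at least $\min(r'_v,t_m)$. No rate more than doubles, and no immunity probability drops by more than $N^{-3}$. This gives $x'\in\mathcal P$ with $\widetilde K(x')\le K(\q')+N^{-2}$ entrywise.

Draw $N^6$ samples of the Poisson processes, and let $\widehat K(x)$ be the empirical version of $\widetilde K(x)$. With probability $1-e^{-\Omega(N)}$ the average number of points per sample in $V\times[0,t_m)$ is at most $N^2$. Both matrices are then $N^2$-Lipschitz in $x$, in the maximum norm. Apply Hoeffding's inequality on a net of mesh $N^{-5}$, which has $e^{O(N\log^2N)}$ points. With probability at least $1-N^{-2}$, the two matrices differ by at most $N^{-2}$ throughout $\mathcal P$.

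The function $\F(\widehat K(x))$ is convex and Lipschitz. Minimize it over $\mathcal P$ to accuracy $N^{-2}$ by the ellipsoid method \cite{GLS}, and apply Theorem \ref{thm:round} to the result. The additive errors total at most $5N^{-2}\le1/N$. \qed
\end{proof}

Several problems raised in \cite{BCPT} are instances of Theorem \ref{thm:alg}. Normalize $\|\bm z\|_1=1$.
\begin{itemize}
\item A fixed attack distribution corresponds to $\F(K)=\bm z^TK\bm\phi$.
\item An attacker whose objectives are unknown, evaluated in the worst case, corresponds to $\F(K)=\max_s(K\bm z)_s$.
\item Node-by-node risk targets $b_v$ correspond to $\F(K)=\max_v((K\bm\phi)_v-b_v)$.
\end{itemize}

The Stackelberg risk $\R$ is in general neither convex nor monotone in $K$, because the defender may profit from making harmless targets attractive. Let $\Gamma$ be the smallest applicable number among
\[
\frac{\nu+1}{\nu-1}\ \ (\text{if }\nu>1),\qquad 2\kappa,\qquad \kappa\ \ (\text{if }\nu=0).
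\]

\begin{theorem}[Approximate SSE]\label{thm:game}
Suppose that $\Gamma<\infty$. Each of the following can be computed in randomized polynomial time, with probability at least $1-1/N$.
\begin{enumerate}
\item For a cost of degree $k$ and any budget $B$, a defense with $\Cd(\q)\le2^k(\log N)^{a_k}B$ and
\[
\R(\q)\le\Big(1-\frac1{\log N}\Big)^{-2}\,\Gamma\,\Big(\R^*(B)+\frac{\|\bm z\|_1}N\Big).
\]
\item For quadratic costs, $\alpha\ge\|\bm z\|_1/N$ and $\Gamma\le N$, a defense with
\[
\R(\q)+\alpha\Cd(\q)\le O\big(\Gamma+(\log N)^{a_2}\big)\,\mathcal L^*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale $\bm z$ and $\alpha$ so that $\|\bm z\|_1=1$. Write $\bm u=\bm1/n$ and $\bm\omega=K\bm\eta$. We construct a function $\M$ such that $\M/\Gamma$ is admissible and
\begin{equation}\label{eq:sandwich}
\R(\q)\le\M(K(\q))\le\Gamma\,\R(\q),\qquad \M(sK(\q))\ge s^2\M(K(\q))\quad(0\le s\le1).
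\end{equation}

If $\nu>1$, the best response is the interior solution found in \cite{BCPT}, namely $\phi^*_v=1/n+(\omega_v-\bm\omega\cdot\bm u)/\theta$. Indeed $0\le\omega_v\le\|\bm\eta\|_1$, so these numbers lie between $(1-1/\nu)/n$ and $(1+1/\nu)/n$. For $\Gamma=(\nu+1)/(\nu-1)$ we may thus take $\M=(1+1/\nu)\bm z^TK\bm u$.

For the other two cases let $W=\bm\omega\cdot\bm\phi^*$, so that $\tau W\le\R\le\kappa\tau W$. Define
\[
g(\bm\omega)=\max_{\bm\phi}\Big[\bm\omega\cdot\bm\phi-\frac\theta2\|\bm\phi-\bm u\|_2^2\Big],
\]
the maximum being over probability vectors. It is attained at $\bm\phi^*$, and $g$ is convex, nondecreasing and $1$-Lipschitz. Optimality of $\bm\phi^*$ in the direction of $\bm u$ gives
\[
\theta\|\bm\phi^*-\bm u\|_2^2\le\bm\omega\cdot(\bm\phi^*-\bm u)\le W.
\]
Hence $W/2\le g\le W$, and $g=W$ if $\theta=0$. Testing with $\bm u+s(\bm\phi^*-\bm u)$ gives $g(s\bm\omega)\ge s^2g(\bm\omega)$. So $\M=\Gamma\tau\,g(K\bm\eta)$ has the required properties, since $\tau\|\bm\eta\|_1\le1$.

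Theorem \ref{thm:alg} with $\F=\M/\Gamma$ now gives part 1, even with $\M(K(\q))$ in place of $\R(\q)$.

For part 2, a defense with some $q_v>1/2$ has loss at least $\alpha/8$. Every other defense has $K_{vv}\ge1/2$ for all $v$, which gives $\M\ge1/(2n)$ in each case above. Thus $\mathcal L^*\ge\min\{\alpha/8,1/(2n\Gamma)\}\ge N^{-3}$. An equilibrium defense $\q^*$ satisfies $\alpha\Cd(\q^*)\le\R(\bm0)\le1$.

Run part 1 with accuracy parameter $N^3$ and budgets $2^{-j}/\alpha$ for $0\le j\le\lceil3\log_2N\rceil$. One of these budgets lies between $\Cd(\q^*)$ and $2\Cd(\q^*)+N^{-3}/\alpha$. For that run, $\M+\alpha\Cd$ obeys the claimed bound. Estimate this quantity to accuracy $N^{-3}$ for every run by sampling, and return the best. \qed
\end{proof}

\subsection{Heterogeneity and a computational threshold}\label{sec:hard}

When targeting is cheap and the values are misaligned, the defender can leave part of the network connected as bait. Choosing the bait is hard, and extra budget does not help.

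\begin{theorem}[Hardness of deception]\label{thm:hard}
Let the cost be quadratic and fix $\varepsilon\in(0,1)$. The following problems are NP-hard, on instances with $\|\bm z\|_1\le n$.
\begin{enumerate}
\item For fixed $\nu\in(0,1)$ and $p>0$, distinguish
\[
\R^*(B)\le1\qquad\text{from}\qquad\R^*(n^{1-\varepsilon}B)\ge(\log n)^p.
\]
\item For $\nu=0$ and fixed misalignment $\kappa>1+2\varepsilon$, distinguish
\[
\R^*(B)\le1+\varepsilon\qquad\text{from}\qquad\R^*(n^{1-\varepsilon}B)\ge\kappa-\varepsilon.
\]
\end{enumerate}
Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, whenever the first alternative holds, a defense of cost at most $n^{1-\varepsilon}B$ whose risk is below the bound in the second.
\end{theorem}

The proof is in Appendix B. Taking $\alpha=1/B$ in part 1 shows that, for fixed $\nu\in(0,1)$, it is NP-hard to approximate $\mathcal L^*$ within any polylogarithmic factor. For fixed $\nu>1$ and $\alpha\ge\|\bm z\|_1n^{-O(1)}$, Theorem \ref{thm:game} attains such a factor. The threshold for unrestricted value profiles is therefore $\theta=n\|\bm\eta\|_1$. Part 2 shows that the factor $\kappa$ in Theorem \ref{thm:game} is optimal when targeting is free.

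\section*{Conclusions and Policy Implications}

For costs of fixed polynomial degree, probabilistic protection against contagion has a convex relaxation that can be rounded in polynomial time with a polylogarithmic loss in the budget. The rounding does not use the value profiles, so one procedure serves a known attack distribution, a worst-case attacker and node-by-node risk targets.

The results separate two uses of a security budget. Reducing exposure can be planned approximately on every undirected network. Steering a responsive attacker whose values differ from the defender's can be intractable, even with a much larger budget.

The exponent in our bound is too large for practical use, and the true approximability under quadratic costs remains open. We also leave open the case $\nu=1$, the best constant in front of $\kappa$ when $\nu>0$, and directed networks.

\section*{Appendix A: Proof of Theorem \ref{thm:round}}

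\subsubsection*{Conventions.}
Let $L=\lceil C\log N\rceil$, where $C$ is large in terms of $k$, and $N$ is large in terms of $C$. Set
\begin{equation}\label{eq:par}
\lambda=L^{5k+21},\qquad\gamma=L^{-12}\lambda^{-k},\qquad\delta=L^{-4}\gamma=(L^5/\lambda)^{k+1}.
\end{equation}

We make two normalizations. First, replace $c_v(r)$ by $c_v(1)r^k$ for $r>1$. This lowers no cost, preserves the degree, and multiplies the volume of $x$ by at most $(6\log N)^k$. Now $c_v(r)\ge c_v(1)r^k$ for all $r$. Second, set $x_v(t)=0$ wherever $x_v(t)<N^{-4}$. This raises each entry of $\widetilde K$ by at most $6N^{-3}\log N\le N^{-2}/2$.

For $Z\subseteq V$, let $d_Z$ be the distance using only paths inside $Z$. For a \emph{scale} $\Delta\in(0,1]$, define
\[
D_Z^\Delta(u,v)=\E\min(d_Z(u,v),\Delta),\qquad
\mu_v^\Delta=\int_0^\Delta w_v(h)\,dh\ \ge\ \E\min(\ell_v,\Delta).
\]
The function $D_Z^\Delta$ is symmetric, satisfies the triangle inequality, and can only increase when $Z$ shrinks. A node is \emph{light} for $(x,\Delta)$ if $\mu_v^\Delta\le\gamma\Delta/L$.

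Let $x^\lambda$ be the fractional defense $t\mapsto x_v(t/\lambda)$. Its jump rates are $\lambda w_v$, and its volume is at most $\lambda^k$ times that of $x$. Keeping each of its jumps independently with probability $1/\lambda$ produces a sample of $x$.

Monotonicity of $w_v$ and Jensen's inequality give, respectively,
\begin{equation}\label{eq:price}
c_v(\Lambda w_v(\rho))\le\Lambda^k\,\frac{\vol_x(v)}\rho,\qquad
c_v(L)\le\Big(\frac{L\Delta}{\mu_v^\Delta}\Big)^k\frac{\vol_x(v)}\Delta,
\end{equation}
for $\Lambda\ge1$, $0<\rho\le1$ and $\mu^\Delta_v>0$.

The algorithm \emph{buys} rates at nodes, possibly many times. The final rate $r_v$ is the largest rate bought at $v$, so its cost is at most the sum of the costs of the purchases. We realize immunity through independent standard exponential clocks, $v$ being immune if its clock is at most $r_v$. A path blocked under one set of purchased rates is then blocked under the final rates. We use the following form of sprinkling.
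\begin{quote}
(S) If some rates block all paths of a given family with probability at least $p$, then $\lceil L/p\rceil$ times these rates do so with probability at least $1-e^{-L}$.
\end{quote}
This holds because the new immune set is distributed as a union of $\lceil L/p\rceil$ independent copies of the old one.

The algorithm estimates probabilities and quantities $D_Z^\Delta/\Delta$ from $2L/\delta^2$ samples, drawn afresh at each step. By Hoeffding's inequality, each estimate has error at most $\delta/2$ except with probability $2e^{-L}$. The lemmas assume that all estimates are this accurate. We account for the exceptions at the end.

\begin{definition}[Task]
A task of scale $\Delta$ consists of a set $Z$, a fractional defense $x$, and sets $S,T\subseteq Z$ such that $D_Z^\Delta(s,t)\ge\gamma\Delta$ for all $s\in S$ and $t\in T$. Its \emph{size} is $|Z|$ and its \emph{load} is $\vol_x(Z)/\Delta$. It is \emph{fulfilled} if every path from $S$ to $T$ inside $Z$ is blocked.
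\end{definition}

Tasks with $S$ or $T$ empty are always fulfilled and are discarded.

\subsubsection*{Reducing separation to tasks.}

\begin{lemma}\label{lem:slice}
Let all nodes of $Z$ be light for $(x,\Delta)$. Let $S,T\subseteq Z$ satisfy $D_Z^\Delta(s,t)\ge a\ge(L-1)\gamma\Delta$ for all $s\in S$, $t\in T$. One can compute a task of scale $\Delta$, size at most $|Z|$ and load at most $(1+O(1/L))\,\gamma\vol_x(Z)/a$, whose fulfillment blocks all paths from $S$ to $T$ inside $Z$.
\end{lemma}

\begin{proof}
Assume $S$ and $T$ are nonempty. Let $\xi=\gamma\Delta/L$, and let $f(v)$ estimate $\min_{s\in S}D_Z^\Delta(s,v)$ within $\xi$. Then
\[
|f(u)-f(v)|\le D_Z^\Delta(u,v)+2\xi.
\]
By lightness, $f$ changes by at most $4\xi$ along an edge, and $f\le2\xi$ on $S$. Also $f\ge a-\xi$ on $T$.

Put $b_j=3\xi+j(\gamma\Delta+10\xi)$, and let $m$ be the largest index with $b_m\le a-\xi$. Then $m\ge(1-O(1/L))\,a/(\gamma\Delta)$. Among the disjoint slabs $\{b_j\le f<b_{j+1}\}$, $0\le j<m$, choose one of least volume. Let $S'$ be its part where $f<b_j+4\xi$, and $T'$ its part where $f\ge b_{j+1}-4\xi$. The displayed inequality shows that this is a task, and its load is as claimed.

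On a path from $S$ to $T$, take the first node with $f\ge b_{j+1}$ and the last earlier node with $f<b_j$. The nodes strictly between them form a path from $S'$ to $T'$ inside the slab. \qed
\end{proof}

\begin{lemma}\label{lem:ball}
For any graph $H$ on $Z$, one can compute a partition $Z=Z_1^-\cup\dots\cup Z_m^-$ with the following properties. Let $U_i=Z_i^-\cup\dots\cup Z_m^-$, and let $Z_i^+$ be the set of nodes within distance $2$ of $Z_i^-$ in $H[U_i]$. Then any two nodes of $Z_i^+$ are within distance $L^2$ in $H$, and
\[
\sum_i\vol_x(Z_i^+)\le(1+2/L)\vol_x(Z),\qquad\sum_i|Z_i^+|\le3|Z|.
\]
\end{lemma}

\begin{proof}
Give $v$ the weight $\vol_x(v)+\vol_x(Z)/(L|Z|)$, or weight $1$ if $\vol_x(Z)=0$. Given the set $U_i$ of remaining nodes, choose any center in it. Let $Z_i^-$ be the ball in $H[U_i]$ of least even radius whose weight grows by a factor at most $1+1/L$ when the radius grows by $2$.

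The total weight is at most $(L+1)n$ times the least weight. So the radius is $O(L\log N)$, which is at most $L^2/2-2$ by the choice of $C$. The weights of the sets $Z_i^+\setminus Z_i^-$ sum to at most $1/L$ of the total weight. This gives both inequalities. \qed
\end{proof}

\begin{lemma}\label{lem:sep}
Let all nodes of $Z$ be light for $(x,\Delta)$, and let $b\ge2L^3\gamma\Delta$. One can compute tasks of scale $\Delta$, total size at most $3|Z|$ and total load $O(L^2\gamma\vol_x(Z)/b)$, whose fulfillment blocks every path inside $Z$ whose ends satisfy $D_Z^\Delta(u,v)>b$.
\end{lemma}

\begin{proof}
Let $a=b/(2L^2)\ge L\gamma\Delta$. From the estimates, form a graph $H$ on $Z$ that contains all pairs with $D_Z^\Delta\le a$ and only pairs with $D_Z^\Delta\le2a$. By lightness it contains all edges of $\mathcal G[Z]$. Apply Lemma \ref{lem:ball}, and let $T_i$ be the set of nodes at distance exactly $2$ from $Z_i^-$ in $H[U_i]$. No edge of $H$ joins $Z_i^-$ to $T_i$. So Lemma \ref{lem:slice} applies to $Z_i^+$, with these two sets and the value $a$. The resulting tasks have the stated size and load.

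Consider a path whose ends satisfy $D_Z^\Delta>b$, and let $Z_i^-$ be the part of least index that it meets. The path lies in $U_i$. Its ends are more than $L^2$ apart in $H$, so it leaves $Z_i^+$. It therefore contains a subpath from $Z_i^-$ to $T_i$ inside $Z_i^+$. \qed
\end{proof}

\subsubsection*{Robustness to the removal of $k$ nodes.}
Closeness in a network can depend on a single hub. The next lemma gives logarithmically many conditions on a path which together ensure that its ends stay close after any $k$ nodes off the path are removed.

Fix $Z$, a fractional defense and $\rho>0$. For $\Phi\subseteq Z$ and $u,v\in Z\setminus\Phi$, write
\[
p_\Phi(u,v)=\Pp\big(d_{Z\setminus\Phi}(u,v)\le\rho\big).
\]
Let $I=\lceil\log_2n\rceil+1$. Given sets $Z=A_0\supseteq A_1\supseteq\dots\supseteq A_I$, call a path in $Z$ \emph{tame} if, for every $t$, the ends $a,b$ of each subpath avoiding $A_t$ satisfy $p_{A_t}(a,b)\ge1/2$. Tameness does not depend on the realization of the lengths.

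\begin{lemma}\label{lem:hub}
Suppose $\Pp(\ell_v>\rho/2)\le1/4$ for all $v\in Z$. One can compute sets $A_t$ with the following property. If a tame path from $u$ to $v$ avoids a set $\Phi$ with $|\Phi|\le k$, then there are nodes $u=v_0,\dots,v_m=v$ in $Z\setminus\Phi$, with $1\le m\le L^2$, such that $p_\Phi(v_{j-1},v_j)\ge1/(2L)$ for all $j$.
\end{lemma}

\begin{proof}
In this proof $\Phi$ and $\Psi$ denote subsets of $Z$ with at most $k$ elements. Let $\hat p_\Phi$ be the empirical version of $p_\Phi$, computed for all $\Phi$ from one common set of samples. Let $H_\Phi$ be the graph on $Z\setminus\Phi$ of pairs with $\hat p_\Phi\ge1/L$. Its edges satisfy $p_\Phi\ge1/(2L)$, and its non-edges satisfy $p_\Phi\le2/L$. It contains $\mathcal G[Z\setminus\Phi]$. Call two nodes \emph{$\Phi$-remote} if their distance in $H_\Phi$ exceeds $L$. Put
\[
\sigma_t=\frac1{3k}-\frac{kt}L.
\]
By the choice of $C$, we have $\sigma_I\ge1/L$ and $2I+2\le L$.

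Let $A_{t+1}$ consist of the nodes $i\in A_t$ for which there are a set $\Phi\ni i$ and pairwise $\Phi$-remote nodes $a_1,\dots,a_{k+2}\in A_t\setminus\Phi$ with
\begin{equation}\label{eq:hub}
\hat p_{\Phi\setminus\{i\}}(a_j,i)\ge\sigma_0\qquad(1\le j\le k+2).
\end{equation}
These sets can be found by exhaustive search in polynomial time.

\emph{The hierarchy terminates.} We show by induction on $t\le I$ that, for $i\in A_t$ and $\Psi\not\ni i$, at least $2^t$ nodes lie within $t$ steps of $i$ in the graph $\{\hat p_\Psi\ge\sigma_t\}$. This is trivial for $t=0$.

Let $i\in A_{t+1}$, with witnesses $\Phi$ and $a_j$, and let $\Psi\not\ni i$. Let $X_j$ be the ball of radius $t$ around $a_j$ in the graph $\{\hat p_\Phi\ge\sigma_t\}\subseteq H_\Phi$. By induction $|X_j|\ge2^t$. Say that a node \emph{touches} $X_j$ if it lies in $X_j$ or is adjacent to it in $H_\Phi$. By remoteness no node touches two of the balls. Hence two of the balls are touched by no node of $\Psi\setminus\Phi$.

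Let $X_j$ be one of these two, and let $y\in X_j$. In all but a fraction $k/L$ of the samples, every path from $y$ inside $Z\setminus\Phi$ of length at most $\rho$ avoids $\Psi$. So pairs in $X_j$ with $\hat p_\Phi\ge\sigma_t$ have $\hat p_\Psi\ge\sigma_{t+1}$. A simple path counted in \eqref{eq:hub} lies in $Z\setminus\Phi$ until its last node $i\notin\Psi$. So likewise $\hat p_\Psi(a_j,i)\ge\sigma_0-k/L\ge\sigma_{t+1}$. The two disjoint balls are thus within $t+1$ steps of $i$ in $\{\hat p_\Psi\ge\sigma_{t+1}\}$, which completes the induction.

Since $2^I>n$, we have $A_I=\emptyset$. Define the \emph{level} of a node as the largest $t$ for which it lies in $A_t$.

\emph{Tame paths have close ends.} Let $P$ be a tame path from $u$ to $v$ that avoids $\Phi$. If $u=v$, take $m=1$. Otherwise it suffices to show that $g(v)\le L^2$, where $g$ is the distance from $u$ in $H_\Phi$. Suppose not. Along $P$ the function $g$ changes by at most $1$ per step. For each $0\le j\le k(k+1)$ there is therefore a subpath $P_j$ on which $g$ goes from $j(L+4)$ to $j(L+4)+3$ and stays between these values. Nodes of different subpaths are $\Phi$-remote.

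Let $a_j$ be a node of $P_j$ of highest level, say $t$. One end $b$ of $P_j$ satisfies $|g(a_j)-g(b)|\ge2$, so $p_\Phi(a_j,b)\le2/L$. Since $P_j$ avoids $A_{t+1}$, tameness gives $p_{A_{t+1}}(a_j,b)\ge1/2$. With probability at least $1/2-2/L$ there is thus a path from $a_j$ of length at most $\rho$ that avoids $A_{t+1}$ and meets $\Phi$. Stop it at its first node in $\Phi$. Some $i\in\Phi\setminus A_{t+1}$ then has $p_{\Phi\setminus\{i\}}(a_j,i)\ge(1/2-2/L)/k$. This node satisfies the inequality in \eqref{eq:hub}, and its level is at most that of $a_j$.

By the pigeonhole principle, one node $i$ serves $k+2$ of the subpaths. Let $s$ be its level. The corresponding $k+2$ nodes $a_j$ lie in $A_s$, so $i\in A_{s+1}$. This is a contradiction. \qed
\end{proof}

Let $\bar d_U$ denote the distance inside $U$ when each jump is capped at $\rho$.

\begin{lemma}\label{lem:tail}
If $\Pp(d_U(a,b)\le\rho)\ge\sigma$, then $\Pp(\bar d_U(a,b)>2\rho j)\le(1-\sigma)^j$ for every integer $j\ge0$.
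\end{lemma}

\begin{proof}
Explore $U$ from $a$ in continuous time. When a node is first reached, reveal its jumps one at a time in the order of its Poisson process, waiting out the capped size of each before revealing the next. When no jump remains, the node is passed and its neighbors are reached. Node $b$ is passed at time $\bar d_U(a,b)$.

Condition on the history up to time $s$. The unrevealed points form independent Poisson processes on the unrevealed intervals. So the distance $d'$ from $a$ to $b$ computed from these points alone is stochastically at most $d_U(a,b)$. On a path attaining $d'$, take the last node reached by time $s$. Its current jump, if any, ends by time $s+\rho$, and the later nodes are wholly unrevealed. Hence $b$ is passed by time $s+\rho+d'$. This is at most $s+2\rho$ with conditional probability at least $\sigma$. Iterate over $s=0,2\rho,4\rho,\dots$. \qed
\end{proof}

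\begin{lemma}\label{lem:thin}
Let tameness be defined by applying Lemma \ref{lem:hub} to $(Z,x^\lambda,\rho)$. Suppose that, under $x$,
\[
\Pp\big(d_Z(u,v)>L^5\rho\big)\ge3\delta.
\]
Then the rates $\lambda w_y(\rho)$, $y\in Z$, block all tame paths from $u$ to $v$ with probability at least $\delta$. Here $w$ denotes the jump rates of $x$.
\end{lemma}

\begin{proof}
Draw a sample of $x^\lambda$, and call a jump \emph{large} if it exceeds $\rho$. The set of nodes carrying a large jump is distributed as the immune set under the stated rates.

Call the sample \emph{good} if $\bar d_{Z\setminus\Phi}(a,b)\le4L^2\rho$ whenever $|\Phi|\le k$ and $p_\Phi(a,b)\ge1/(2L)$. By Lemma \ref{lem:tail}, the sample fails to be good with probability at most $N^{k+3}e^{-L}\le\delta$.

Fix a good sample in which some tame path from $u$ to $v$ carries no large jump. Any set $\Phi$ of at most $k$ nodes with large jumps is disjoint from that path. By Lemma \ref{lem:hub}, there is then a path $P_\Phi$ from $u$ to $v$ in $Z\setminus\Phi$ of capped length at most $4L^4\rho\le L^5\rho$. It carries at most $L^5$ large jumps.

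Now keep each jump with probability $1/\lambda$, revealing the decisions in rounds. Start with $\Phi=\emptyset$. In each round, examine one at a time the large jumps on $P_\Phi$ that have not yet been examined. At the first one that is kept, add its node to $\Phi$ and declare the round failed. Given the past, a round fails with probability at most $L^5/\lambda$.

Every kept jump examined so far lies in $\Phi$. So if a round does not fail, $P_\Phi$ carries no kept large jump, and its length after thinning is at most $L^5\rho$. The first $k+1$ rounds all have $|\Phi|\le k$. They all fail with probability at most $(L^5/\lambda)^{k+1}=\delta$.

The thinned sample is a sample of $x$. Therefore
\[
3\delta\le\Pp(\text{every tame path from $u$ to $v$ carries a large jump})+\delta+\delta,
\]
which proves the lemma. \qed
\end{proof}

\subsubsection*{Descending one scale.}

\begin{lemma}\label{lem:step}
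Given a task $(Z,x,S,T)$ of scale $\Delta$ and load $\mathsf w$, one can compute purchases of total cost at most $L^{O(1)}\mathsf w$, together with tasks of scale $\Delta/L$, such that:
\begin{enumerate}
\item the new tasks use $x$ or $x^\lambda$, have total size at most $L^2|Z|$, and have total load at most $(1+O(1/L))\mathsf w$;
\item outside an event of probability at most $2N^2e^{-L}$, fulfillment of all the new tasks implies fulfillment of the given one.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta'=\Delta/L$ and $\rho=\Delta/L^8$.

\emph{Purchases.} Let $Y$ be the set of nodes of $Z$ that are light for $(x^\lambda,\Delta')$. They are also light for $(x,\Delta')$. Buy the rate $L$ at each node of $Z\setminus Y$, and the rate $(L/\delta)\lambda w_v(\rho)$ at each $v\in Y$. Nodes of $Z\setminus Y$ have $\mu_v^{\Delta'}>\gamma\Delta'/(L\lambda)$ under $x$. By \eqref{eq:price}, the cost is at most
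\[
\big(L(L^2\lambda/\gamma)^k+L^8(L\lambda/\delta)^k\big)\,\mathsf w.
\]

\emph{Auxiliary tasks.} Under $x^\lambda$, Markov's inequality gives $\Pp(\ell_v>\rho/2)\le2\gamma L^6\le1/4$ for $v\in Y$. Apply Lemma \ref{lem:hub} to $(Y,x^\lambda,\rho)$. For each $1\le t\le I$, apply Lemma \ref{lem:sep} to $Y\setminus A_t$ with $x^\lambda$, scale $\Delta'$ and $b=\rho/2\ge2L^3\gamma\Delta'$. The resulting tasks have total size at most $3I|Z|$. By \eqref{eq:par}, their total load is
\[
O\big(I\,L^2\gamma\lambda^k\vol_x(Z)/\rho\big)=O(L^{11}\gamma\lambda^k)\,\mathsf w=O(\mathsf w/L).
\]
Suppose they are fulfilled. The ends of an unblocked path in $Y\setminus A_t$ then satisfy $D^{\Delta'}_{Y\setminus A_t}\le\rho/2$ under $x^\lambda$. By Markov's inequality they satisfy $p_{A_t}\ge1/2$. So every unblocked path in $Y$ is tame.

\emph{Main tasks.} From now on distances refer to $x$. Let
\[
\pi(u,v)=\Pp\big(d_Y(u,v)>L^5\rho\big).
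\]
Form a graph $H$ on $Y$ that contains all pairs with $\pi<3\delta$ and only pairs with $\pi\le4\delta$. Let $Y_i^-$ and $Y_i^+$ be the sets given by Lemma \ref{lem:ball}.

Distinct nodes $s,t\in Y_i^+$ are joined by at most $L^2$ edges of $H$, and $L^7\rho=\Delta'$. Hence $\Pp(d_Y(s,t)>\Delta')\le4\delta L^2$. The same bound holds for $s=t$, since $\Pp(\ell_s>\Delta')\le\gamma/(L\lambda)\le\delta$. For $s\in S\cap Y_i^+$ and $t\in T\cap Y_i^+$ it follows that
\[
D^{\Delta'}_{Y_i^+}(s,t)\ \ge\ D_Y^{\Delta}(s,t)-4\delta L^2\Delta\ \ge\ \gamma\Delta-\gamma\Delta'\ =\ (L-1)\gamma\Delta'.
\]
Apply Lemma \ref{lem:slice} to each $Y_i^+$ with these two sets, scale $\Delta'$ and $a=(L-1)\gamma\Delta'$. The resulting tasks have total size at most $3|Z|$, and total load at most
\[
(1+O(1/L))\,\frac{\sum_i\vol_x(Y_i^+)}{(L-1)\Delta'}\le(1+O(1/L))\,\mathsf w.
\]
Since $3(I+1)\le L^2$, this proves part 1.

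\emph{Correctness.} By Lemma \ref{lem:thin} and (S), two things hold outside an event of probability at most $2N^2e^{-L}$. All nodes of $Z\setminus Y$ are immune, and every tame path whose ends satisfy $\pi\ge3\delta$ is blocked.

Assume this, assume that all new tasks are fulfilled, and let $P$ be an unblocked path from $S$ to $T$ inside $Z$. Then $P$ lies in $Y$ and all its subpaths are tame. So its nodes form a clique of $H$. If $Y_i^-$ is the part of least index that $P$ meets, then $P\subseteq Y_i^+$. The main task for $Y_i^+$ blocks $P$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:round}]
Buy the rate $L$ at every node that is not light for $(x,1)$. By \eqref{eq:price} this costs at most $L^{O(1)}\vol_x(V)$. Apply Lemma \ref{lem:sep} to the light nodes, with $\Delta=1$ and $b=1/L$. This yields tasks of total size at most $3n$ and total load at most $\vol_x(V)$.

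Let $J$ be the least integer with $L^{-J}\le N^{-4}$. Then $J\le L$ and $L^J\le LN^4$. Apply Lemma \ref{lem:step} recursively until the scale is $\Delta=L^{-J}$. At that scale every jump has size at least $\Delta$. So $D_Z^\Delta(s,t)/\Delta$ is exactly the probability that the rates $w_v(\Delta/2)$ block all paths from $s$ to $t$ inside $Z$. For each remaining task, buy $L/\gamma$ times these rates. By \eqref{eq:price} the cost is at most $L^{O(1)}$ times the load. By (S), the task is fulfilled except with probability $N^2e^{-L}$.

\emph{Cost.} At every scale the total load is at most $(1+O(1/L))^J\vol_x(V)=O(\vol_x(V))$. Summing over the $J+1$ scales gives a total cost of $L^{O(1)}\vol_x(V)$.

\emph{Running time.} The total size of all tasks is at most $6nL^{2J}\le N^{10}$. Every fractional defense that occurs has total rate at most $6\lambda^J\log N=N^{O(1)}$ at each node. So all sampling and all searches take polynomial time. The number of estimates is $N^{O(1)}$, with an exponent independent of $C$. For large $C$, all of them are accurate with probability at least $1-N^{-2}$.

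\emph{Risk.} The exceptional events for the clocks have total probability at most $3N^{12}e^{-L}\le N^{-2}$. Outside them, all nodes that are not light for $(x,1)$ are immune, and all tasks are fulfilled, by induction from the last scale upward. So if $D_V^1(u,v)>1/L$, then $K_{uv}(\q)\le N^{-2}$. Otherwise
\[
\widetilde K_{uv}(x)=1-D_V^1(u,v)\ge1-\frac1L\ge\Big(1-\frac1{\log N}\Big)K_{uv}(\q).
\]
Undoing the two normalizations completes the proof. \qed
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:hard}}

A label cover instance has variables, an alphabet, and constraints $e$ with weights $\pi_e$ summing to $1$. Each constraint lists the allowed pairs of values for two distinct variables. Dinur and Steurer \cite[Corollary 1.4]{DS} proved the following for every fixed $c>0$. For instances of size $m$ with alphabet size at most $m$, it is NP-hard to distinguish \emph{satisfiable} instances from those in which every assignment satisfies weight at most $(\log m)^{-c}$. We call the latter \emph{negative}.

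Write this bound as $\zeta^3$, and take $c>3p$ in part 1. By splitting constraints into copies, assume $\pi_e\le\zeta$ for all $e$. We take $m$ large in terms of the fixed parameters.

A \emph{label} is a pair of a variable and a value. Its weight is half the total weight of the constraints on that variable, so an assignment has weight $1$. A set of labels \emph{covers} a constraint if it contains an allowed pair.

\begin{lemma}\label{lem:lc}
In a negative instance, a set of labels of weight $y$ covers constraints of weight at most $\zeta(1+2y)$.
\end{lemma}

\begin{proof}
The constraints whose two variables carry more than $1/\zeta$ of the labels in total have weight at most $2\zeta y$, by Markov's inequality. Give each variable a uniformly random one of its labels in the set, if it has any. Every other covered constraint is then satisfied with probability at least $\zeta^2$. So these constraints have weight at most $\zeta$. \qed
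\end{proof}

\begin{proof}[of Theorem \ref{thm:hard}]
\emph{The network.} It consists of disjoint cliques, called \emph{blocks}, and single nodes, called \emph{switches}. There is a block for each constraint, a block for each label, a \emph{root} block, and an isolated \emph{asset} block. There is a switch for each constraint and each of its allowed pairs. It is adjacent to all nodes of the root block, of that constraint's block, and of the two label blocks.

Let $\beta\ge m$ be an integer, polynomial in $m$, that bounds the numbers of blocks and of switches. Put $M=\beta^{\lceil6/\varepsilon\rceil}$ and $B=\beta$. The root block has $\beta^2M$ nodes, and every other block has $M$. Thus $n\le2\beta^2M$, and the root holds a fraction $1-o(1)$ of all nodes.

For a defense and a seed distribution, consider the expected infected fraction of each block. Let $a$ be the weighted sum of these fractions over the constraint blocks, $y$ the weighted sum over the label blocks, and $t$ the fraction for the asset block. Any nonnegative combination of $a$, $y$ and $t$ arises from a value profile that is constant on each block and zero on the switches. We choose the profiles as follows:
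\[
\begin{array}{lll}
\text{part 1:}\quad&\bm\eta^TK\bm\phi=a,&\bm z^TK\bm\phi=y+\beta^3t;\\[2pt]
\text{part 2:}&\bm\eta^TK\bm\phi=a+(\varepsilon/\kappa)y+t,\qquad&\bm z^TK\bm\phi=a+\varepsilon y+\kappa t.
\end{array}
\]
In part 1 we have $\|\bm\eta\|_1=1$, and we set $\theta=\nu n$. In part 2 the misalignment is $\kappa$, and we set $\theta=0$. In both parts $\|\bm z\|_1\le n$.

\emph{Satisfiable instances.} Make immune exactly the switches that disagree with a satisfying assignment. This costs at most $B$. One component now contains the root, all constraint blocks and the blocks of the chosen labels. Every seed in it gives $(a,y,t)=(1,1,0)$.

In part 1, seeds in this component are worth $1$ to the attacker and all others are worth $0$. The component has $n_0\ge\nu n$ nodes, so $1-\theta/n_0\ge0$. The uniform distribution on it therefore satisfies the attacker's optimality conditions, and $\R=1$. In part 2, seeds in the component are worth $1+\varepsilon/\kappa$ and all others at most $1$. So $\R=1+\varepsilon$.

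\emph{Negative instances.} Let $\Cd(\q)\le n^{1-\varepsilon}B$. By the Cauchy--Schwarz inequality, the mean of $q_v$ over any block is at most $(2n^{1-\varepsilon}\beta/M)^{1/2}\le1/\beta$. By Hoeffding's inequality, with probability at least $1-\zeta$ every block is at least half susceptible.

On this event, consider any seed. Each constraint block that the infection reaches, other than the seed's own, is adjacent to an infected switch. Both label blocks of an infected switch are at least half infected. Apply Lemma \ref{lem:lc} to the labels of the infected switches and take expectations. The seed's own block and the exceptional event each contribute at most $\zeta$. So every seed distribution satisfies
\begin{equation}\label{eq:neg}
a\le\zeta(3+4y).
\end{equation}
The rest of the argument uses only the budget and the weaker inequality $a\le4\zeta(1+y)$ for $\bm\phi^*$.

In part 1, let $\bm\omega=K\bm\eta$. The optimality conditions give a number $\chi$ such that $\omega_s-\theta\phi^*_s\le\chi$ for all $s$, with equality on the support of $\bm\phi^*$. Averaging with respect to $\bm\phi^*$ gives
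\[
\chi=a-\theta\|\bm\phi^*\|_2^2\le a-\nu.
\]
If $a\ge\nu/2$, then $\R\ge y\ge\nu/(8\zeta)-1$. If $a<\nu/2$, then $\phi_s^*\ge-\chi/\theta\ge1/(2n)$ for all $s$. In that case $t\ge(1-\zeta)M/(8n)$, so $\R\ge\beta/20$. Since $\log n=O(\log m)$, both bounds exceed $(\log n)^p$.

In part 2, let $W$ be the attacker's gain. Attacking the least protected asset node shows that $W\ge(1-1/\beta)^2$. Since $y\le\kappa W/\varepsilon$,
\[
\R\ge\kappa(W-a)\ge\kappa\big(W(1-4\zeta\kappa/\varepsilon)-4\zeta\big)\ge\kappa-\varepsilon.
\]

\emph{Finding a defense.} Suppose a defense of cost at most $n^{1-\varepsilon}B$ has risk below the stated bound. By the argument above and linearity in $\bm\phi$, some single seed has $a>4\zeta(1+y)$. This violates \eqref{eq:neg} by a margin of $\zeta$, which can be detected by sampling in polynomial time. An algorithm that finds such defenses would therefore distinguish satisfiable instances from negative ones. \qed
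\end{proof}

\end{document}
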